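# Fused Partial Gromov–Wasserstein for Geometric Graphs: What Survives Adversarial Outlier Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fused partial Gromov–Wasserstein (FPGW) matching was designed to compare attributed graphs that contain outlier nodes. Besides adding mass, such nodes change the shortest-path geometry of the regular nodes. We determine what any method can still learn when the outliers are adversarial. The clean graph is a random geometric graph on a closed unit-volume Riemannian manifold of dimension $d\ge2$, with smooth noiseless features, intensity $n$, radius $r\to0$ and degree of order $\Delta=nr^d\to\infty$. If $\Delta r^k\to\infty$, the distribution of local $k$-jets survives: two manifolds can be told apart despite an outlier fraction proportional to the total variation distance between these distributions. If $\Delta r^{k+1}\to0$ and the data are real-analytic, nothing else survives. Without features the first threshold is $nr^{d+2}\asymp1$. Below it, $o(n)$ outliers make any two such manifolds indistinguishable. Above it, surfaces of different Euler characteristic remain distinguishable under a constant fraction of outliers. The tests are information-theoretic and are not claimed to be efficient.

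## 1 Introduction

Attributed graphs are a standard record of geometric data, such as scanned surfaces, tissue sections and point clouds. Their edges hold local information, and the global shape is read from shortest paths.

Optimal transport offers several ways to compare such objects. The Gromov–Wasserstein (GW) distance compares metric structure [2], the fused GW (FGW) distance adds features [3], and partial and unbalanced versions allow mass to be discarded [4, 5]. Bai et al. [1] combine these ideas in FPGW. In their clustering and classification experiments, outlier nodes are attached to the graphs, the structure is the shortest-path metric, and the number of regular nodes is known. Partial matching then performs well with up to 30% random outliers.

Robustness results for partial GW [6, 7] perturb the measure and keep the metric fixed. They do not cover inserted nodes, since one outlier adjacent to every node reduces all distances to at most two. Such a hub is easy to remove. We ask what remains when the outliers are designed to be hard to remove, and answer this for random geometric graphs with noiseless features on closed unit-volume manifolds.

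- We identify the information that survives. For degrees $r^{-k}\ll\Delta\ll r^{-k-1}$ and real-analytic data, it is exactly the distribution of $k$-jets. The total variation distance between two such distributions gives the critical outlier fraction up to a factor depending only on $d$ and $k$.
- We locate the threshold for graphs without features, with no logarithmic gap. Curvature survives if $nr^{d+2}\to\infty$. If $nr^{d+2}\to0$, a sphere and a torus are indistinguishable under a vanishing fraction of outliers.
- We quantify the benefit of fusing features with structure. At polylogarithmic degree, fewer than $d$ analytic features never determine the geometry robustly. Non-isomorphic manifolds whose features are embeddings can be robustly distinguished at any diverging degree.

## 2 Background: Partial GW Problems and Geometric Graphs

### 2.1 Fused partial Gromov–Wasserstein problem

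Let $G,G'$ be graphs with features $f,f'$, structure matrices $C,C'$, and mass $1/n$ on each node. For weights $\omega_1,\omega_2>0$, the mass-constrained problem of [1] is

$$
FMPGW_\rho(G,G')=\min_{\gamma}\ \omega_1\sum|f(x)-f'(x')|\gamma_{xx'}+\omega_2\sum|C_{xy}-C'_{x'y'}|^2\gamma_{xx'}\gamma_{yy'}.
$$

Here $\gamma\ge0$ has total mass $\rho$, and its row and column sums are at most $1/n$.

Take $C,C'$ to be the shortest-path distances truncated at 2. The support of a zero-cost plan is then a partial bijection preserving features, edges and non-edges. We call it a *common subgraph*. Thus the *free mass*

$$\rho^*(G,G')=\max\{\rho:FMPGW_\rho(G,G')=0\}$$

is the size of a largest common subgraph divided by $n$.

### 2.2 Geometric graphs with outlier nodes

Fix $d\ge2$ and $m\ge0$. An *attributed manifold* $\mathbb M=(M,g,f)$ is a closed connected smooth Riemannian $d$-manifold of unit volume with a smooth map $f:M\to\mathbb R^m$. An isomorphism is a feature-preserving isometry. FGW with exponent one is a metric on isomorphism classes [3].

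Let $X$ be a Poisson process of intensity $n\,\mathrm{vol}$. The graph $G_n(\mathbb M)$ has nodes $X$, features $f(x)$, and an edge whenever $d_g(x,y)<r$. Throughout,

$$r=r_n\to0,\qquad \Delta=nr^d\to\infty .$$

A possibly randomized adversary sees the sample and adds nodes with arbitrary features. It may add any edges that have a new endpoint. We observe the resulting attributed graph up to isomorphism, together with the number of regular nodes.

- $\mathbb M$ and $\mathbb M'$ are *$\eta$-separable* if some tests distinguish them with error probability $o(1)$ against all adversaries adding at most $\eta n$ nodes.
- They are *$\eta$-confusable* if two adversaries, each adding at most $(\eta+o(1))n$ nodes, make the total variation distance between the laws of the observations $o(1)$. *Confusable* means $0$-confusable.

### 2.3 Related results

Without outliers, rescaled shortest paths approximate geodesic distances when $\Delta/\log n\to\infty$ [8]. Finer reconstructions are given in [9] and, for noisy observations and below the sample spacing, in [10]. Random shortcut edges can be filtered using common neighbours [11]. To our knowledge, the thresholds for adversarial nodes were not known.

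Several of our tools have earlier counterparts. Cutting a graph into small pieces and reassembling them is the idea behind the Newman–Sohler theorem for bounded-degree hyperfinite graphs [12]. Lemma B.3 is a linearized, quantitative relative of the Beckman–Quarles theorem [13] and of nonlocal Korn inequalities [14]. Symmetrization was used for cut norms of random submatrices in [15].

## 3 Fused Partial Gromov–Wasserstein between Geometric Graphs

A *frame* at $x\in M$ is a linear isometry $F:\mathbb R^d\to T_xM$. Let $g_F,f_F$ be the metric and features in the normal chart $z\mapsto\exp_x(Fz)$. The *$k$-jet* is

$$J_k(F)=\big(\text{Taylor polynomial of }g_F\text{ of degree }k,\ \ \text{Taylor polynomial of }f_F\text{ of degree }k+1\big).$$

Its $O(d)$-orbit $j_k(x)$ depends only on $x$. For example, $j_0$ records $f$ and the Gram matrix of its gradients, $j_1$ adds the Hessians of $f$, and the curvature tensor first appears in $j_2$. Put

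$$\mathcal J_k(\mathbb M)=(j_k)_\#\mathrm{vol},\qquad \tau_k=1-\big|\mathcal J_k(\mathbb M)\wedge\mathcal J_k(\mathbb M')\big| .$$

Thus $\tau_k\in[0,1]$ is the total variation distance between the jet distributions.

**Theorem 3.1.** *For each $k\ge0$ there is $c=c(d,k)>0$ such that the following hold for attributed manifolds $\mathbb M,\mathbb M'$.*

1. *Suppose $\Delta r^k\to\infty$ and $0\le\eta<c\tau_k$. Under every coupling of $G_n(\mathbb M)$ and $G_n(\mathbb M')$, we have $\rho^*\le1-\eta$ with high probability. The manifolds are $\eta$-separable.*
2. *Suppose $\Delta r^{k+1}\to0$ and $\mathbb M,\mathbb M'$ are real-analytic. Under some coupling, $\rho^*\ge1-\tau_k-o(1)$ with high probability. The manifolds are $\tau_k$-confusable.*

*In particular, when $r^{-k}\ll\Delta\ll r^{-k-1}$, two real-analytic attributed manifolds are confusable if and only if $\mathcal J_k(\mathbb M)=\mathcal J_k(\mathbb M')$.*

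### 3.1 Rigidity above the threshold

A node has about $\Delta\delta$ partners whose distance is within $\delta r$ of the radius $r$. Each gives a one-sided constraint on any other realization of the graph. When $\Delta\delta\to\infty$, the constraints from just inside and just outside the radius are distributed alike, uniformly over all subsets of nodes. They therefore act as equations.

A Korn inequality then halves the discrepancy between two realizations, even after a small fraction of nodes is deleted. Iterating reaches relative precision $o(r^k)$, which reveals the $k$-jets. The proof is in Appendix B.

### 3.2 Reassembly below the threshold

The adversary cuts $M$ into tiles much larger than $r$ and rearranges them into $M'$. The outliers fill the gaps. If matched tiles have equal $k$-jets, only a fraction of order $\Delta r^{k+1}$ of their nodes gain or lose an edge. The resulting graph contains typical samples from both manifolds. The proof is in Appendix C.

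## 4 Applications

The proofs are in Appendix D.

### 4.1 Graphs without features

**Corollary 4.1.** *Let $m=0$.*

1. *If $nr^{d+2}\to0$, any two closed connected smooth $d$-manifolds of unit volume are confusable.*
2. *If $nr^{d+2}\to\infty$, any two with different distributions of scalar curvature are $\eta$-separable for some $\eta>0$. This includes surfaces of different Euler characteristic.*
3. *If two of them are real-analytic, simply connected and not isometric, there are $k$ and $\eta>0$ such that they are $\eta$-separable whenever $nr^{d+k}\to\infty$.*

At polylogarithmic degree, therefore, no choice of structure matrix, penalty or solver estimates the GW distance between the underlying manifolds consistently against $o(n)$ adversarial nodes. This is compatible with the experiments of [1], where the outliers are random.

Simple connectedness cannot be dropped in (3), because unit-volume flat tori have $\tau_k=0$ for all $k$.

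### 4.2 Attributed graphs

**Corollary 4.2.**

1. *Suppose $nr^{d+1}\to0$ and $m<d$. Every real-analytic $(M,g,f)$ is confusable with some $(M,g',f)$, where $g'$ is a smooth metric not isometric to $g$.*
2. *If $f,f'$ are embeddings and $\mathbb M,\mathbb M'$ are not isomorphic, they are $\eta$-separable for some $\eta>0$ at any degree $\Delta\to\infty$.*

### 4.3 Estimation in the FGW distance

Call a family $\mathcal C$ *compact* if it has finitely many underlying manifolds and its pairs $(g,f)$ form a compact set in the $C^\infty$ topology.

**Corollary 4.3.** *Let $\mathcal C$ be a compact family of real-analytic attributed manifolds, and let $r^{-k}\ll\Delta\ll r^{-k-1}$. The following are equivalent.*

1. *Some estimator satisfies $FGW(\widehat{\mathbb M}_n,\mathbb M)\to0$ in probability, for every $\mathbb M\in\mathcal C$ and every adversary adding $o(n)$ nodes.*
2. *Members of $\mathcal C$ with the same $\mathcal J_k$ are isomorphic.*

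## 5 Summary

Under adversarial node insertion, a geometric graph retains only a distribution of local invariants, whose order is set by the degree. We proved this for real-analytic data, with the positive direction and the first featureless threshold valid for all smooth data. Efficient tests, noisy edges or features, the best constant $c$, and the critical windows $\Delta r^k\asymp1$ remain open.

## A Notation and Abbreviations

- $B_R$ is the Euclidean ball of radius $R$ about $0$, and $\Omega=B_3$.
- $\mathcal A\phi(x)=\int_{\{|e|=1,\ x+e\in\Omega\}}\phi(x+e)\,de$ is the sphere operator on $L^2(\Omega)$.
- A *rigid field* is a map $z\mapsto b+Az$ with $A$ skew-symmetric.
- $\mathcal Q_k$ is the space of symmetric-matrix polynomials $q$ of degree at most $k$ with $q(z)z=0$. Its norm is that of $C^1(B_5)$.
- $Q_q(x,x+e)=\frac12\int_0^1e\cdot q(x+se)e\,ds$ is the first-order change in length caused by $q$.
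- The *rescaled chart* of a frame $F$ is $z\mapsto\exp(rFz)$, with distances divided by $r$. Its metric $h_F(z)=g_F(rz)$ tends to the Euclidean metric in $C^\infty$ on bounded sets.

The Gauss lemma gives $h_F(z)z=z$. Hence, for frames on any two of our manifolds,

$$\operatorname{dist}_{C^1(B_5)}(h_{F'}-h_F,\ \mathcal Q_k)=O(r^{k+1}).\tag{1}$$

## B Proof of Statement (1) in Theorem 3.1

We work in a compact family $\mathcal C$. Two members suffice for the theorem. All $o(1)$ terms are uniform over $\mathcal C$ and over frames, and constants written $C$ depend only on $d,k$. Since $\Delta r^k\to\infty$, we can choose $\delta=\delta_n$ and $t_n$ with

$$\Delta^{-1}\ll\delta\ll t_n,\qquad r^{k+1}\ll t_n\ll r^k .$$

### B.1 Pairs near the connection radius

**Lemma B.1.** *Let $\chi$ be a bounded probability density supported in $[1-s,1+s]$, and let $h$ be a metric on $B_6$. As $s\to0$ and $h$ tends smoothly to the Euclidean metric, the operator on $L^2(\Omega)$ with kernel $\chi(d_h(x,y))$ tends to $\mathcal A$ in norm. In particular, $\mathcal A$ is compact.*

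*Proof.* Regard two such operators $\mathcal A_1,\mathcal A_2$ as maps $L^2(B_5)\to L^2(\Omega)$. The kernel of $\mathcal A_i\mathcal A_j^*$ is

$$\int\chi_i(d_{h_i}(x,y))\,\chi_j(d_{h_j}(x',y))\,dy.$$

For $\varepsilon\le|x-x'|\le2-\varepsilon$, the unit spheres about $x,x'$ meet transversally. By the coarea formula, the kernel converges uniformly there to a limit independent of $i,j$.

For the remaining pairs, fix $x$ and $y$. The direction of $x'-y$ must lie within $O(\sqrt\varepsilon)+o(1)$ of $\pm(x-y)$. This part of the kernel therefore has row and column integrals $O(\varepsilon^{(d-1)/2})+o(1)$, and Schur's test bounds its norm by the same quantity.

Thus $(\mathcal A_1-\mathcal A_2)(\mathcal A_1-\mathcal A_2)^*\to0$, so the operators converge in norm. Testing on continuous functions identifies the limit. Each approximant is Hilbert–Schmidt, so the limit is compact. ∎

For a frame $F$, let $X_F$ be the sample points other than its base point that lie in $\Omega$ in the rescaled chart. Let $\Gamma^-$ and $\Gamma^+$ be the ordered pairs in $X_F$ at rescaled distance in $(1-\delta,1)$ and $(1,1+\delta)$, respectively.

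Given a partition of $\Omega$ and $A\subset X_F$, let $\bar A$ be the step function equal to $|A\cap P|/(\Delta|P|)$ on each cell $P$. Call $F$ *good* if, for both signs and all $A,B\subset X_F$,

$$\|\bar X_F-1\|_\infty\le\zeta_n,\qquad \left|\frac{|\Gamma^\pm\cap(A\times B)|}{\Delta^2\delta}-\langle\bar A,\mathcal A\bar B\rangle\right|\le\zeta_n.\tag{2}$$

**Lemma B.2.** *There are partitions with mesh tending to zero, and numbers $\zeta_n\to0$, such that each fixed frame is good with probability $1-o(1)$.*

*Proof.* The first condition follows from the law of large numbers if the partitions are refined slowly enough.

For the second, fix $\varepsilon>0$ and then a small $\zeta>0$. Let $I$ be either window, and put

$$D(x,y)=\delta^{-1}1_I(d_{h_F}(x,y))-\chi(|x-y|).$$

By Lemma B.1, we can fix a continuous $\chi$ whose operator is within $\zeta$ of $\mathcal A$ and for which $\|D\|_{\rm op}\le\zeta$ for large $n$. By uniform continuity, $\Delta^{-2}\sum_{A\times B}\chi(|x-y|)$ is within $C\zeta+o(1)$ of $\langle\bar A,\mathcal A\bar B\rangle$. It remains to bound

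$$Z=\max_{A,B}\Delta^{-2}\Big|\sum_{A\times B}D\Big|.$$

Split $X_F$ at random into independent Poisson processes $X_1,X_2$. Since $D(x,x)=0$, averaging over the split gives $\mathbb EZ\le4\mathbb EZ'$, where

$$Z'=\max_{B\subset X_2}\Delta^{-1}\sum_{x\in X_1}|\phi_B(x)|,\qquad \phi_B=\Delta^{-1}\sum_{y\in B}D(\cdot,y).$$

For i.i.d. vectors $V_1,\dots,V_N$ in a Hilbert space, symmetrization and contraction [16] give

$$\mathbb E\sup_{\|\phi\|\le1}\sum_i|\langle V_i,\phi\rangle|\le N\sup_{\|\phi\|\le1}\mathbb E|\langle V_1,\phi\rangle|+4\big(N\,\mathbb E\|V_1\|^2\big)^{1/2}.$$

Apply this conditionally on $|X_2|$, using $\|D(\cdot,y)\|_2^2\le C/\delta$. For $W=\max_B\|\phi_B\|_2$ we obtain

$$\mathbb EW\le C\zeta+C(\Delta\delta)^{-1/2}.$$

Now condition on $X_2$. Each set $\{|\phi_B|>\varepsilon\}$ has volume at most $W^2/\varepsilon^2$. It contains more than $\varepsilon\Delta$ points of $X_1$ with probability at most $(3W^2/\varepsilon^3)^{\varepsilon\Delta}$. With high probability there are at most $2^{|\Omega|\Delta}$ sets $B$. Take $\zeta$ small in terms of $\varepsilon$. Markov's inequality for $W$ and a union bound show that, with probability at least $1-\varepsilon$ for large $n$, none of these sets contains more than $\varepsilon\Delta$ points.

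Let $H=\Delta^{-1}\sum_{y\in X_2}|D(\cdot,y)|$ and $Y^2=\Delta^{-1}\sum_{x\in X_1}H(x)^2$. Then $|\phi_B|\le H$, and $\mathbb EY^2\le C$ because $\Delta\delta\ge1$. On the preceding event,

$$Z'\le\varepsilon|X_1|/\Delta+\sqrt\varepsilon\,Y.$$

On its complement we use $Z'\le(|X_1|/\Delta)^{1/2}Y$. Cauchy–Schwarz gives $\limsup\mathbb EZ'\le C\sqrt\varepsilon$. As $\varepsilon$ is arbitrary, the largest discrepancy in (2) tends to zero in probability. ∎

We use (2) in the following form. Take a sequence of good frames and give the points arbitrary labels $a(x)$ in a compact metric space. Along a subsequence, the empirical measure of $(x,a(x))$, with mass $1/\Delta$ per point, converges to some $\pi=dx\,\pi_x(da)$. Then, **for both signs**, the empirical measure of labelled pairs in $\Gamma^\pm$, with mass $1/(\Delta^2\delta)$ per pair, converges to

$$\Lambda=dx\,de\,\pi_x(da)\,\pi_{x+e}(db),\qquad x,\ y=x+e\in\Omega.\tag{3}$$

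Indeed, (2) extends by convexity to weights in $[0,1]$. For a product of continuous test functions, the associated step functions are bounded and converge weakly in $L^2$. Compactness of $\mathcal A$ gives convergence of their pairing.

### B.2 A Korn inequality for unit distances

**Lemma B.3.** *Let $v\in L^2(\Omega;\mathbb R^d)$ and $q\in\mathcal Q_k$, and let $\xi$ be the orthogonal projection of $v$ onto the rigid fields. Then*

$$\|v-\xi\|_2^2+\|q\|^2\le C\,\mathcal E(v,q),$$

*where*

$$\mathcal E(v,q)=\iint_{x,\,x+e\in\Omega}\big|e\cdot(v(x+e)-v(x))+Q_q(x,x+e)\big|^2\,de\,dx.$$

*Proof.* In Steps 1 and 2 we assume $\mathcal E(v,q)=0$.

**Step 1: $q=0$.** Consider a planar regular hexagon of side one together with its six spokes. Give the spokes weight $1$ and the sides weight $-1$. At each of the seven vertices, the weighted edge vectors sum to zero. Sum the equation over the twelve edges of almost every placement in $\Omega$. The terms containing $v$ cancel, so the weighted sum $\mathcal W(q)$ of the values $Q_q$ vanishes. By continuity it vanishes for every placement.

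Restrict $q$ to a plane through the origin. Since $q(z)z=0$, the restriction is $p(z)\,z^\perp\otimes z^\perp$ for a polynomial $p$. Put

$$Kq=\partial_{22}q_{11}+\partial_{11}q_{22}-2\partial_{12}q_{12}.$$

The part $p_j$ of $p$ of degree $j$ contributes $(j+2)(j+3)p_j$ to $Kq$. If $p\ne0$, some derivative $\tilde q=\partial^\alpha q$ of order $\deg p$ therefore has degree at most two and $K\tilde q\ne0$. Differentiating in the position of the hexagon gives $\mathcal W(\tilde q)=0$.

Planar symmetric tensors of degree at most two form a space of dimension 18. The symmetric gradients of vector fields of degree at most three form a subspace of dimension $20-3=17$. Both $K$ and $\mathcal W$, for a hexagon centred at the origin, vanish on this subspace. Neither vanishes on $z^\perp\otimes z^\perp$, for which the spokes contribute zero to $\mathcal W$ and all sides contribute with one sign. So they are nonzero multiples of each other, a contradiction.

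Hence $q$ vanishes on every plane through the origin, and $q=0$.

**Step 2: $v$ is rigid.** By mollifying and slightly shrinking $\Omega$, we may assume that $v$ is smooth. Fix $x$ whose unit sphere lies in the domain. Subtract a rigid field $\xi_x$ so that $v(x)=0$ and $S=\nabla v(x)$ is symmetric. Differentiate $(y-x)\cdot(v(y)-v(x))=0$ as $x$ moves on the unit sphere about $y$. Together with the undifferentiated equation, this gives

$$v(x+e)=-Se+(e\cdot Se)e.$$

For orthonormal $a,b$, apply the equation to the two points $x\pm\frac12a+\frac{\sqrt3}2b$. The result is $a\cdot Sa=b\cdot Sb$. Thus $S$ is scalar, and the original $v$ equals $\xi_x$ at $x$ and on its unit sphere.

Nearby unit spheres meet in a set spanning a hyperplane, and a rigid field vanishing on a hyperplane is zero. So $\xi_x$ is independent of $x$. The centres and spheres cover the domain, so $v$ is rigid.

**Step 3: coercivity.** The matrices $N(x)=\int_{x+e\in\Omega}e\otimes e\,de$ are uniformly positive definite. The form $\mathcal E$ equals $2\int v\cdot Nv$ plus a compact form. This follows from Lemma B.1, because $e\otimes e$ is polynomial in the two endpoints and $\mathcal Q_k$ is finite-dimensional.

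If the inequality failed, there would be pairs $(v_i,q_i)$ of norm one, with $v_i$ orthogonal to the rigid fields and $\mathcal E(v_i,q_i)\to0$. Steps 1 and 2 force every weak limit to be zero. Then $q_i\to0$ and the compact part tends to zero, so $\|v_i\|_2\to0$. This is a contradiction. ∎

### B.3 Local rigidity

Let $F$ be a good frame on $M$ and $S\subset X_F$. Let $\psi:S\to M'$ satisfy

$$d_g(x,y)<r\iff d_{g'}(\psi x,\psi y)<r.\tag{4}$$

For a frame $F'$ on $M'$, write the rescaled coordinates of $\psi x$ as $x+w(x)$. Given $\beta>0$, call $F'$ a *$t$-fit* if

- $\|h_{F'}-h_F\|_{C^1(B_5)}\le t$, and
- all but at most $\beta\Delta$ points of $X_F$ belong to $S$ and have $|w(x)|\le t$.

**Lemma B.4.** *There are $\beta\in(0,1/10)$ and $C_0$, depending only on $d,k$, such that the following holds for large $n$. Suppose $|X_F\setminus S|\le\beta\Delta/4$, $\sup_S|w|\le\beta$, and $F'$ is a $t$-fit with $t_n\le t\le\beta$. Then there is a $t/2$-fit whose displacement differs from $w$ by at most $C_0t$ on $S$.*

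*Proof.* We show that every sequence of such configurations with $n\to\infty$ has a subsequence on which the conclusion holds. The constants $C$ do not depend on $\beta$.

By (1), we may assume $(h_{F'}-h_F)/t\to q\in\mathcal Q_k$, with $\|q\|\le1$. Call a point *missing* if it is outside $S$, *near* if $|w|\le t$, and *far* otherwise. Label each point by its type and, unless it is missing, by

$$(u,\lambda)=\frac{(w,t)}{\max(t,|w|)}.$$

Near points have $\lambda=1$, and far points have $|u|=1$. Pass to the limits $\pi$ and $\Lambda$ in (3).

**Step 1: the limiting equation.** Take $(x,y)\in\Gamma^\pm$ with both points in $S$, and let $e$ be the direction of $y-x$. Their rescaled distance changes under $\psi$ by

$$e\cdot(w(y)-w(x))+tQ_q(x,y)+O(\beta)\big(|w(x)|+|w(y)|\big)+o(t).\tag{5}$$

The terms in $w$ follow from the mean value theorem, since the distance function is $C^1$-close to the Euclidean one near such pairs. The term $tQ_q$ follows by using the geodesic of each metric as a competitor for the other. Both geodesics are $C^1$-close to the segment.

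By (4), the change is at most $\delta$ on $\Gamma^-$ and at least $-\delta$ on $\Gamma^+$. Divide by $\max(t,|w(x)|)$ and use $\delta/t\to0$. Since both signs have the same limit $\Lambda$,

$$\big|e\cdot(\lambda_xu_y-u_x)+\lambda_xQ_q(x,y)\big|\le C\beta\tag{6}$$

for $\Lambda$-almost every pair in which $x$ is not missing and $y$ is near.

**Step 2: an averaged bound.** Put $v(x)=\int_{\rm near}u\,d\pi_x$ and $\nu(x)=\pi_x(\text{not near})$, so that $\int\nu\le\beta$. Pairs that are not both near have $\Lambda$-mass at most $C\beta$. By (6) and Jensen's inequality, $\mathcal E(v,q)\le C\beta$. Lemma B.3 gives a rigid field $\xi$ with

$$\|v-\xi\|_2^2+\|q\|^2\le C\beta.\tag{7}$$

Since $|v|\le1$, we also have $\|\xi\|_{C^1(B_5)}\le C_1$ for some $C_1=C_1(d)\ge1$.

**Step 3: a pointwise bound.** Let $\phi=\nu+|v-\xi|$, so $\|\phi\|_2^2\le C\beta$. Average (6) over the label of $y=x+e$, and use $e\cdot\xi(y)=e\cdot\xi(x)$. This gives

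$$|e\cdot(u-\lambda\xi(x))|\le C\sqrt\beta+C\phi(x+e).$$

Integrating in $e$, for $\pi$-almost every point that is not missing,

$$|u-\lambda\xi(x)|\le C\sqrt\beta+C\mathcal A\phi(x).\tag{8}$$

Set $c_1=1/(16C_1)$. By Lemma B.1, write $\mathcal A=\mathcal A_1+\mathcal A_2$, where $\mathcal A_1$ has a bounded kernel and $\|\mathcal A_2\|$ is as small as we wish. By Chebyshev's inequality we can fix this decomposition, independently of $\beta$, so that $C|\mathcal A_2\phi|\le c_1/2$ outside a set of volume $\beta/4$. Then choose $\beta$ so small that $C\sqrt\beta+C\|\mathcal A_1\phi\|_\infty\le c_1/2$.

The closed set of labelled points that are missing or have $|u-\lambda\xi(x)|\ge2c_1$ now has $\pi$-mass at most $\beta/2$. For large $n$ it contains at most $\beta\Delta$ sample points. Every other far point has $\lambda|\xi(x)|\ge1/2$. So every other point, near or far, has $\max(t,|w|)\le2C_1t$, and hence

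$$|w(x)-t\xi(x)|\le2C_1t\cdot2c_1=t/4.$$

**Step 4: a new frame.** Move the base point of $F'$ by $t\xi(0)$ in its rescaled chart. Transport the frame in parallel and rotate it by $\exp(t\nabla\xi)$.

The change of chart differs from the corresponding Euclidean motion by $O(rt)$, and the metric changes by $O(rt)$ in $C^1(B_5)$. Indeed, both differences are smooth in $r,t$ and vanish if $r=0$ or $t=0$. The new displacement is therefore

$$w(x)-t\xi(x)+O(\beta t)+o(t).$$

By (7), the new metric discrepancy is at most $C\sqrt\beta\,t+o(t)$. For small $\beta$ this is the required $t/2$-fit. ∎

**Lemma B.5.** *There is $\theta=\theta(d,k)>0$ with the following property. Suppose that $F$ is good, $|X_F\setminus S|\le\theta\Delta$, and $\psi$ satisfies (4) and preserves features. Suppose also that $\psi$ changes the length of each edge by at most $\theta r$. Then there is a frame $F'$, based within $O(r)$ of every point of $\psi(S)$, with $|J_k(F)-J_k(F')|=o(1)$.*

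*Proof.* Put $\varepsilon_0=\beta/(1+2C_0)$. There is $\theta_0=\theta_0(d,\varepsilon_0)$ with this property: a map from a $\theta_0$-dense subset of $\Omega$ to $\mathbb R^d$ that changes distances up to $1/2$ by at most $\theta_0$ is uniformly within $\varepsilon_0/2$ of an isometry. This follows from the Arzelà–Ascoli argument, because a limit as $\theta_0\to0$ preserves short distances on a ball and is thus a Euclidean isometry.

For small $\theta\le\min(\beta/4,\theta_0/2)$, the first part of (2) makes $S$ a $\theta_0$-dense set. Chaining shows that $\psi(S)$ has diameter $O(r)$, so distances in a rescaled chart around it are Euclidean up to $o(1)$. Hence some frame has $\sup_S|w|\le\varepsilon_0$. It is an $\varepsilon_0$-fit for large $n$.

Apply Lemma B.4 repeatedly. The bound $\sup_S|w|\le\varepsilon_0(1+2C_0)=\beta$ persists, and we reach a $t_n$-fit $F'$.

The degree-$j$ coefficients of $g_F-g'_{F'}$, for $j\le k$, are then $O((t_n+r^{k+1})r^{-j})=o(1)$. Let $p(z)$ be the Taylor polynomial of degree $k+1$ of $(f_F-f'_{F'})(rz)$. Features are preserved, so

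$$|p(x)|=O(rt_n+r^{k+2})=o(r^{k+1})$$

at all but $\beta\Delta$ points of $X_F$. It follows that $\|p\|=o(r^{k+1})$. Otherwise, by (2), a limit of $p/\|p\|$ would be a nonzero polynomial vanishing on a set of positive volume. So the feature coefficients also differ by $o(1)$. ∎

### B.4 From local to global

Choose a frame at each point measurably, and call a node good if its frame is good. Let $N(x)$ count the sample points within $3r$ of $x$. Lemma B.2, the Mecke formula and Cauchy–Schwarz give

$$\mathbb E\sum_{x\text{ not good}}\big(1+N(x)/\Delta\big)=o(n).$$

Call a sample *typical* if this sum is at most $\varepsilon_nn$ and its empirical measure, with mass $1/n$ per node, is within $\varepsilon_n$ of $\mathrm{vol}$ in the bounded-Lipschitz distance. If $\varepsilon_n\to0$ slowly, samples are typical with high probability.

**Proposition B.6.** *Along a subsequence, let $\mathbb M_n\to\mathbb M$ and $\mathbb M'_n\to\mathbb M'$ in $\mathcal C$, and let $X,X'$ be typical samples from $\mathbb M_n,\mathbb M'_n$. If their graphs have a common subgraph omitting at most $\eta n$ nodes of each, then $\tau_k(\mathbb M,\mathbb M')\le C\eta$.*

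*Proof.* Let $\psi:S\to X'$ be the common subgraph. Let $\ell(s)$ be the volume of the intersection of two unit balls at distance $s$. By (2), a good node $x$ and any other node $y$ have $\Delta(\ell(d_g(x,y)/r)+o(1))$ common neighbours. Since $\ell$ is strictly decreasing on $[0,2]$, there is $\theta'=\theta'(d,k)>0$ such that

$$s\le1,\quad|\ell(s)-\ell(s')|\le3\theta'\quad\Longrightarrow\quad|s-s'|\le\theta .$$

Let $S_0$ consist of the nodes of $S$ that, in both graphs, are good and have at most $\theta'\Delta$ neighbours outside the common subgraph. Comparing common neighbours shows that $\psi$ changes the length of each edge within $S_0$ by at most $\theta r$.

Let $S_1$ consist of the nodes of $S_0$ with at most $\theta\Delta$ points of $X\setminus S_0$ within distance $3r$. Good nodes have $N(x)\le C\Delta$. Double counting and typicality therefore give

$$|X\setminus S_0|\le C\eta n+o(n),\qquad |X\setminus S_1|\le C\eta n+o(n).$$

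For $x\in S_1$, apply Lemma B.5 to its frame $F$ and the set $S_0\cap X_F$. This set contains a neighbour of $x$, so $F'$ is based within $O(r)$ of $\psi x$. Hence $j_k(x)$ and $j_k(\psi x)$ are at distance $o(1)$, uniformly in $x$.

The empirical measures of these two families of jets have a common subsequential limit. It has mass at least $1-C\eta$ and is dominated by both jet distributions. ∎

Take $c=1/C$. The bound on $\rho^*$ in statement (1) follows, since both samples are typical with high probability under any coupling.

For the test, accept $\mathbb M$ if deleting at most $\eta n$ observed nodes leaves the graph of some typical sample from $\mathbb M$. Under $\mathbb M$ this happens with high probability. If it happened for a corrupted typical sample from $\mathbb M'$, the two induced subgraphs would intersect in a common subgraph omitting at most $\eta n$ nodes of each. Proposition B.6 excludes this for large $n$. ∎

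## C Proof of Statement (2) in Theorem 3.1

### C.1 Contacts

A *$k$-contact* is a diffeomorphism $T$ from an open set $U\subset M$ onto an open subset of $M'$, together with linear isometries $R_x:T_xM\to T_{Tx}M'$ depending continuously on $x$. We require that $f$ have locally constant rank on $U$, and that $J_k(F)=J_k(R_xF)$ for all frames $F$ at $x\in U$. In particular $f'\circ T=f$. The derivative $dT$ need not be an isometry.

A *system* consists of finitely many $k$-contacts $T_a$, closed coordinate cubes $K_a$ in their domains, and continuous weights $\alpha_a:K_a\to[0,1]$, extended by zero. Let $\alpha'_a$ be the density of $(T_a)_\#(\alpha_a\mathrm{vol})$. We require $\sum_a\alpha_a\le1$ and $\sum_a\alpha'_a\le1$. For each $a$ we also require one of the following:

- **(i)** $\alpha_a=1$ and $\operatorname{Jac}T_a=1$ on $K_a$;
- **(ii)** $\operatorname{Jac}T_a\ne1$ everywhere on $K_a$.

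Here Jacobians are unsigned. The *mass* of the system is $\sum_a\int\alpha_a$.

**Proposition C.1.** *Let $\mathbb M,\mathbb M'$ be smooth, and suppose $\Delta r^{k+1}\to0$. Suppose that for every $\varepsilon>0$ there is a system of mass at least $1-\tau-\varepsilon$. Then some coupling has $|X|=|X'|$ and $\rho^*\ge1-\tau-o(1)$ with high probability. The manifolds are $\tau$-confusable.*

*Proof.* Fix a system and a large number $L$. We first let $n\to\infty$.

**Step 1: local maps.** For $y$ near $K_a$, put $\varphi_y=\exp_{T_ay}\circ R_y\circ\exp_y^{-1}$. On a ball of radius $O(r)$ about $y$, equality of jets gives

$$\varphi_y^*g'-g=O(r^{k+1}),\qquad f'\circ\varphi_y-f=O(r^{k+2}),\qquad d(f'\circ\varphi_y-f)=O(r^{k+1}).$$

By the constant rank theorem there are local coordinates $(\sigma,u)$ in which $\sigma$ consists of components of $f$, and $f$ depends only on $\sigma$. Replace the $\sigma$-component of $T_a^{-1}\circ\varphi_y$ by $\sigma$ itself, and compose with $T_a$.

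The resulting map $\tilde\varphi_y$ preserves features exactly. It is within $O(r^{k+2})$ of $\varphi_y$, and it preserves lengths and volumes up to a factor $1+O(r^{k+1})$. These estimates are uniform near $K_a$.

**Step 2: colouring.** Partition $M$ into cells by a grid of mesh $L^2r$ in each simplex of a fixed smooth triangulation. The $O(Lr)$-neighbourhood of the cell boundaries has volume $O(1/L)$.

Independently give each cell colour $a$ with probability equal to the average of $\alpha_a$ on it, leaving it uncoloured otherwise. Let $A_a$ be the region of colour $a$. Construct $A'_a\subset M'$ in the same way from $\alpha'_a$.

**Step 3: balancing volumes.** Cut $K_a$ into coordinate boxes of side $L^3r$. Discard those within $O(L^3r)$ of its boundary, at a loss of $o(1)$ in volume. For a box $Q$ with centre $x$, use normal coordinates given by frames $F$ and $R_xF$. Let $P$ be the matrix of $dT_a(x)$ in these coordinates.

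These matrices range over a compact subset of $GL_d$. For each $P_0$ in this set, put $W=\operatorname{range}(P_0-I)$. Choose $C(P_0)\ge1$ such that every $v\in W$ is $(P_0-I)y$ for some $|y|\le C(P_0)|v|$. Finitely many balls

$$\|P-P_0\|<\frac1{L^4C(P_0)}$$

cover the set. Assign to each box one such $P_0$ and its subspace $W$. The sets $T_aQ$ and $P_0Q$ differ in relative volume by $O(1/L)+o(1)$.

The map $P_0$ induces the identity on $\mathbb R^d/W$. For every coset $H$ of $W$, we therefore have

$$|P_0Q\cap H|=|\det P_0|\,|Q\cap H|,\tag{9}$$

where volume is taken within $H$. Also $\alpha'_a(T_ax)=\alpha_a(x)/|\det P|$. We claim that

$$\mathbb E\int_{\mathbb R^d/W}\Big|\,|A_a\cap Q\cap H|-|A'_a\cap T_aQ\cap H|\,\Big|\,dH\le\big(O(L^{-1/2})+o(1)\big)|Q|.\tag{10}$$

In case (i), both $Q$ and $T_aQ$ have colour $a$ throughout, so (9) suffices. In case (ii), $s=\dim W\ge1$. Each coloured section is a sum of independent contributions of size $O((L^2r)^s)$, out of a total $O((L^3r)^s)$. Its standard deviation is thus $O(L^{-1/2})(L^3r)^s$. The means balance by (9), which proves (10).

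**Step 4: moving tiles.** In both charts use the same grid of cubes of side $Lr$, aligned with $W\oplus W^\perp$. Keep the tiles contained in $A_a\cap Q$ and in $A'_a\cap T_aQ$, respectively. Over all boxes, this loses volume $O(1/L)+o(1)$.

Within each class of tiles that are translates along $W$, pair as many source and target tiles as possible. By (10), for some colouring the paired tiles have total volume at least the mass of the system minus $O(L^{-1/2})+o(1)$.

For a pair differing by $v\in W$, choose $y$ with $(P_0-I)y=v$ as in Step 3. Then $|y|=O_L(r)$. By continuity of $R$, on the source tile

$$\tilde\varphi_y(z)=Py+(z-y)+o(r)=z+v+O(r/L)+o(r).$$

Shrink the source tile by a margin $2r$ and map it by $\tilde\varphi_y$. The pieces are more than $r$ apart in $M$, and so are their images in $M'$. Together these maps form a feature-preserving injection $\varphi$ with Jacobian $1+o(1)$.

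**Step 5: coupling.** On the pieces, take a Poisson process of intensity $n\min(1,\operatorname{Jac}\varphi)\,\mathrm{vol}$. Complete it to $X$, and complete its image to $X'$. The two remaining intensities have equal total mass, so we can arrange $|X|=|X'|$.

Two shared points can have different adjacency only if they lie in one piece at distance $r+O_L(r^{k+2})$. The expected number of such pairs is

$$O_L(n^2r^{d+k+1})=O_L(n\Delta r^{k+1})=o(n).$$

Deleting their endpoints leaves a common subgraph. A diagonal choice of the system and of $L\to\infty$ gives $\rho^*\ge1-\tau-o(1)$.

Finally, each adversary samples the other graph from its conditional law, and glues the two graphs along the common subgraph. With high probability this adds at most $(\tau+o(1))n$ nodes; otherwise the adversary does nothing. Both observations are then, with high probability, the same glued graph with the same number of regular nodes. ∎

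### C.2 Existence of contacts

Statement (2) follows from Proposition C.1 and the next lemma.

**Lemma C.2.** *If $\mathbb M,\mathbb M'$ are real-analytic, then for every $\varepsilon>0$ there is a system of mass at least $1-\tau_k-\varepsilon$.*

*Proof.* Finitely many invariant polynomials separate the orbits of $O(d)$ on jets. They give analytic maps $\Phi:M\to\mathbb R^N$ and $\Phi':M'\to\mathbb R^N$ such that $\Phi(x)=\Phi'(x')$ exactly when $j_k(x)=j_k(x')$. Each has constant rank off a closed null set. If these ranks differ, the jet distributions are mutually singular and there is nothing to prove. Let $s$ be the common rank.

Up to arbitrarily small volume, cover $M$ by finitely many disjoint analytic boxes $\Sigma_i\times(0,1)^{d-s}$ on which $\Phi$ is the projection onto an analytic $s$-disc $\Sigma_i\subset\mathbb R^N$. Choose coordinates that extend past the closures. After Knothe's triangular change of the fibre variables, the volume is $p_i(\sigma)\,d\mathcal H^s(\sigma)\,du$ with $p_i$ positive and analytic. Do the same on $M'$, obtaining $\Sigma'_j$ and $p'_j$.

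Near a common point, two analytic $s$-discs either coincide or meet in an $\mathcal H^s$-null set. With another arbitrarily small loss, we can thus pass to finitely many disjoint connected discs $\Sigma$, each contained in or disjoint from every $\Sigma_i$ and $\Sigma'_j$.

Fix $\Sigma$. For boxes $i,j$ over it, the identity in the coordinates $(\sigma,u)$ is an analytic map $T_{ij}$ that preserves $j_k$ and has Jacobian $p'_j/p_i$. While there is a pair with $p_i\equiv p'_j$, give it weight one and remove both boxes. These pairs have type (i).

For all remaining pairs, $p_i\ne p'_j$ off a closed null set. With sums taken over the remaining boxes, set

$$\alpha_{ij}=\frac{p'_j}{\max(\sum p,\sum p')},\qquad\text{so that}\qquad\alpha'_{ij}=\frac{p_i}{\max(\sum p,\sum p')}.$$

The weight constraints hold. The total mass over $\Sigma$, including the removed pairs, is the integral of the smaller of the two total densities. Summing over $\Sigma$ gives $1-\tau_k$ up to the losses.

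It remains to choose $R$. By semialgebraic choice and cell decomposition [17], there is a function assigning to two jets in the same orbit an element of $O(d)$ that carries one to the other, and it is continuous on each part of a finite semialgebraic partition. In analytic frames, the jets at $x$ and $T_{ij}x$ depend analytically on $x$. The signs of the polynomials defining the partition are therefore locally constant off a closed null set. Off this set we obtain a continuous $R$.

The rank of $f$ is also constant off a closed null set. Restricting each $T_{ij}$ to finitely many disjoint cubes that avoid all these null sets gives the system, with arbitrarily small loss. ∎

## D Proofs of the Corollaries

**Proof of Corollary 4.1.** (1) The Taylor polynomial of degree one of a metric in normal coordinates is Euclidean. In volume-preserving charts, cover all but $\varepsilon$ of each manifold by equally many disjoint congruent cubes. Translations between paired cubes, with any continuous $R$, are $1$-contacts of type (i). Apply Proposition C.1 with $k=1$ and $\tau=0$.

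(2) Scalar curvature is a function of $j_2$, so $\tau_2>0$. For surfaces, use the Gauss–Bonnet theorem.

(3) Suppose $\tau_k=0$ for all $k$, and fix a frame $F$ on $M$. The compact sets $\{F':J_k(F')=J_k(F)\}$ are nonempty and nested. A frame in their intersection gives a local isometry, by analyticity. A local isometry between complete simply connected analytic manifolds extends to a global one [18, Ch. VI]. So some $\tau_k$ is positive, and Theorem 3.1(1) applies. ∎

**Proof of Corollary 4.2.** (1) Choose a small open set on which $f$ has constant rank. On it, take orthonormal vector fields $e_1,e_2$ with $df(e_1)=0$. For a smooth function $a$ compactly supported there, put

$$\Psi v=v+a\,g(v,e_2)e_1,\qquad g'=g(\Psi\cdot,\Psi\cdot).$$

Then $\det\Psi=1$ and $df\circ\Psi=df$. So $T=\mathrm{id}$ and $R=\Psi^{-1}$ form a volume-preserving $0$-contact on an open set of full measure. Proposition C.1 gives confusability.

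Choose $a$ with $a=da=0$ at one point and $\nabla^2a(e_1,e_2)=\lambda$ there. The sectional curvature of the plane spanned by $e_1,e_2$ increases by $\lambda$. For large $\lambda$ it exceeds every sectional curvature of $g$, so the metrics are not isometric.

(2) If $\tau_0=0$, the compact sets $\{(f,df\,df^*)\}$ and $\{(f',df'\,df'^*)\}$ coincide. Then $f'^{-1}\circ f$ is a feature-preserving isometry. Hence $\tau_0>0$, and Theorem 3.1(1) applies with $k=0$. ∎

**Proof of Corollary 4.3.** If (2) fails, Theorem 3.1(2) gives two confusable members at positive FGW distance. By the triangle inequality, no estimator is consistent for both.

Suppose (2) holds. Among the induced subgraphs of the observation that are graphs of typical samples from members of $\mathcal C$, choose a largest one. Return a corresponding member, or an arbitrary member if there is none.

When the clean sample is typical, both its graph and the chosen subgraph omit $o(n)$ observed nodes. By Proposition B.6, every limit point of $\widehat{\mathbb M}_n$ along such outcomes has the jet distribution of $\mathbb M$, and so is isomorphic to $\mathbb M$. Since $\mathcal C$ is compact and smooth convergence implies FGW convergence, (1) follows. ∎
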